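# Optimal widths for complex-valued deep narrow neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geuchen, Jahn, and Matt characterized the continuous activation functions with a non-zero derivative at some point for which deep complex-valued networks $\mathbb C^n\to\mathbb C^m$ of width $2n+2m+5$ are universal. We determine how far this width can be lowered. The answer involves an embedding dimension $w\le\min\{2n+2m,\max\{4n+1,2m\}\}$. Under unchanged hypotheses, width $w+1$ suffices, whereas width $w-1$ in general does not. For continuously differentiable activation functions, the best width valid for the whole class is exactly $w$, for all $n$ and $m$. For locally Lipschitz activation functions, width $2n+2m$ suffices, and this is optimal whenever $2^{m-1}$ divides $n$. We also show how the width depends on the rank of the real derivative.

## 1 Introduction

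This paper asks how narrow complex-valued neural networks (CVNNs) can be if they are to approximate all continuous functions uniformly on compact sets. We write $\mathcal{NN}^\varrho_{n,m,W}$ for the set of maps
$$V_L\circ\varrho^{\times W}\circ\dots\circ\varrho^{\times W}\circ V_0:\quad\mathbb C^n\to\mathbb C^m,\qquad L\in\mathbb N,$$
where the $V_j$ are $\mathbb C$-affine and $\varrho^{\times W}$ applies $\varrho:\mathbb C\to\mathbb C$ to each coordinate of $\mathbb C^W$. We call a continuous $\varrho$ *admissible* if it is neither holomorphic, nor antiholomorphic, nor $\mathbb R$-affine.

Following Hwang [8], let $w(d,k)$ be the least $N\ge k$ such that every continuous map $[-1,1]^d\to\mathbb R^k$ is a uniform limit of the first $k$ components of smooth embeddings $[-1,1]^d\to\mathbb R^N$. Throughout, $w:=w(2n,2m)$. This number satisfies
$$\max\{2n+1,2m\}\le w\le\min\bigl\{2n+2m,\ \max\{4n+1,2m\}\bigr\}.\tag{1.1}$$

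**Theorem 1.1.** *Let $n,m\in\mathbb N$, and suppose that $\varrho\in C(\mathbb C;\mathbb C)$ has a non-zero real derivative at one point. In each of the following cases, $\mathcal{NN}^\varrho_{n,m,W}$ is universal if and only if $\varrho$ is admissible:*

1. *$W\ge w+1$, for example $W=2n+2m+1$;*
2. *$W\ge w$ and $\varrho\in C^1(\mathbb C;\mathbb C)$;*
3. *$W\ge 2n+2m$ and $\varrho$ is locally Lipschitz.*

*For the smooth admissible function $\varrho(z)=\tanh(\operatorname{Re}z)$, no width below $w$ is universal. If $2^{m-1}$ divides $n$, then $w=2n+2m$.*

### 1.1 Complex-valued neural networks

A complex neuron receives two real numbers, but it need not be able to pass both of them on. The worst case in Theorem 1.1 comes from activation functions whose real derivative has rank at most one.

**Theorem 1.2.** *Let $n,m\in\mathbb N$ and let $\varrho$ be admissible.*

1. *If $\varrho$ has an invertible real derivative at some point, then width $\lceil w/2\rceil+1$ is universal. If in addition $\varrho\in C^1(\mathbb C;\mathbb C)$, then so is width $\lceil w/2\rceil\le n+m$.*
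2. *If there is no such point and $\varrho$ is definable in an o-minimal expansion of the real field, then no width below $2n$ is universal.*

Definability holds, for instance, when the real and imaginary parts of $\varrho$ are built from $\operatorname{Re}z$ and $\operatorname{Im}z$ by arithmetic operations, roots, maxima, and the real exponential and logarithm.

### 1.2 Related work

Voigtlaender [15] characterized the universal activation functions for CVNNs of fixed depth. Our starting point is the deep narrow counterpart due to Geuchen, Jahn, and Matt [6, Theorem 1.1], which has the hypotheses of Theorem 1.1(1) and the width $2n+2m+5$. They obtain $2n+2m+1$ for non-polyharmonic $\varrho$. If exactly one Wirtinger derivative vanishes at some point, these widths drop to $n+m+3$ and $n+m+1$, respectively. Their lower bound for the worst case is $\max\{2n,2m\}$.

For real networks $\mathbb R^d\to\mathbb R^k$, Hanin and Sellke [7] showed that width $d+k$ suffices for the ReLU; see [16] for several of its variants. Kidger and Lyons [11] treated general activation functions, with width $d+k+1$ in the non-polynomial case and $d+k+2$ in the polynomial case. Hwang [8] proved that $w(d,k)$ is the minimal width for the leaky ReLU and that $w(d,k)+2$ suffices for the non-polynomial functions of [11].

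To our knowledge, no closed formula for $w(d,k)$ is available. Known values include $w(d,2d)=2d+1$ [8, 12]. Chu and Weinkove [2] recently obtained $w(d,k)=d+k$ for $k\le d$ and $d\in\{2,3,4,7,8\}$.

### 1.3 Contribution

The table lists bounds for the least width that is universal for every admissible function in a given class.

| Class | Sufficient | Necessary |
|---|---|---|
| non-zero derivative at some point | $w+1$ | $w$ |
| locally Lipschitz | $\min\{w+1,\,2n+2m\}$ | $w$ |
| $C^1$ | $w$ | $w$ |
| invertible derivative at some point | $\lceil w/2\rceil+1$ | $\lceil w/2\rceil$ |
| $C^1$, invertible derivative at some point | $\lceil w/2\rceil$ | $\lceil w/2\rceil$ |

For example, for $m=1$ and locally Lipschitz activation functions, the bounds $2n$ and $2n+7$ of [6] are replaced by the exact value $2n+2$. We do not decide whether the answer in the first row is $w$ or $w+1$.

The register constructions of [6, 11] reserve neurons for computation. The main step here is to dispense with these neurons under weak regularity assumptions. Inside a neuron that is storing data, we produce a small non-affine perturbation of the identity. Conjugation with a linear map amplifies it to a shear, and a single non-affine shear yields all embeddings. The argument does not use the universality of shallow networks, so polyharmonic functions need no separate treatment.

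Several ingredients are borrowed.

- The reduction to embeddings is Hwang's [8].
- Generating polynomial shears from a quadratic one goes back to Derksen [5, Section 5.2].
- Splitting divergence-free fields into shears goes back to Andersén [1]. Duan and Cai [4] study flows generated by affine fields and one nonlinear field.
- The lower bounds in Propositions 5.1 and 5.3 adapt arguments from [2, 8, 9, 10].

### 1.4 Organization of the paper

Section 2 fixes notation. Section 3 sets up the register model and studies shears. The sufficient widths are established in Section 4 and the necessary ones in Section 5.

## 2 Preliminaries

### 2.1 Embeddings

We identify $\mathbb C^k$ with $\mathbb R^{2k}$ through $(\operatorname{Re}z_1,\operatorname{Im}z_1,\dots)$. The symbol $\iota$ denotes an inclusion $x\mapsto(x,0)$, and $\pi$ denotes the projection onto the first $2m$ real coordinates. We write $\mathrm{Aff}^+$ for the real affine self-maps of a space that have positive determinant.

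Appending zeros shows that the property defining $w(d,k)$ holds for every $N\ge w(d,k)$. The upper bounds in (1.1) follow by taking graphs of smooth maps, and from Whitney's theorem that smooth embeddings are dense in $C([-1,1]^d;\mathbb R^N)$ for $N\ge2d+1$. For the lower bound, note that a component of an embedding $[-1,1]^d\to\mathbb R^d$ has no critical point, whereas every continuous function close to $|x|^2$ has an interior minimum. In particular, $w\ge3$.

### 2.2 Neural networks

Limits and closures refer to locally uniform convergence unless stated otherwise. A class is *universal* if it is dense in $C(\mathbb C^n;\mathbb C^m)$. Universality of $\mathcal{NN}^\varrho_{n,m,W}$ persists when $W$ increases. By rescaling, it can be tested on the cube $[-1,1]^{2n}$.

A *closed semigroup* on $\mathbb R^N$ is a set of continuous self-maps that is closed under composition and limits. Composition is continuous for locally uniform convergence. Hence
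$$\mathcal C_W:=\overline{\mathcal{NN}^\varrho_{W,W,W}}$$
is a closed semigroup, stable under composition with $\mathbb C$-affine maps on either side.

Let $\mathcal A$ be the closure of the set of functions $z\mapsto c\varrho(az+b)+c'$ with $a,b,c,c'\in\mathbb C$. Then $\alpha_1\times\dots\times\alpha_W\in\mathcal C_W$ for all $\alpha_1,\dots,\alpha_W\in\mathcal A$.

## 3 Register model and building blocks

### 3.1 Register model

Let $\varrho$ be continuous, with a real derivative $L$ of rank $r\in\{1,2\}$ at $z_0$. Put $D_s(x+\mathrm iy):=x+\mathrm isy$. The singular value decomposition gives
$$L(z)=c_1D_s(c_2z),\qquad c_1,c_2\in\mathbb C\setminus\{0\},\quad s\in[-1,1].$$
Here $s=0$ if and only if $r=1$, and $|s|=1$ if and only if $L$ is $\mathbb C$-linear or antilinear.

**Lemma 3.1.** *We have $L,D_s\in\mathcal A$. In particular, $\operatorname{Re}\in\mathcal A$ if $r=1$. If $r=2$, then also $L^{-1},D_s^{-1}\in\mathcal A$.*

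*Proof.* The functions $(\varrho(z_0+hz)-\varrho(z_0))/h$ converge to $L$ as $h\downarrow0$. The set $\mathcal A$ is stable under complex scalings of the argument and the value. Finally, $D_s^{-1}(z)=-\frac{\mathrm i}{s}D_s(\mathrm iz)$ for $s\neq0$. ∎

We regard each neuron as a *register* holding $r$ real numbers, and define a set of self-maps of $\mathbb R^{rW}$ by
$$\mathcal G_W:=\begin{cases}\{G\in C(\mathbb R^W;\mathbb R^W):G\circ\operatorname{Re}\in\mathcal C_W\},&r=1,\\ \mathcal C_W,&r=2.\end{cases}$$
Let $\mathcal T_W$ consist of the maps $\tau:\mathbb R^r\to\mathbb R^r$ with $\tau\times\mathrm{id}\in\mathcal G_W$. Both $\mathcal G_W$ and $\mathcal T_W$ are closed semigroups. A *section* of $\varrho$ is a function $\mathbb R\ni t\mapsto\operatorname{Re}(c\varrho(at+b))$ with $a,b,c\in\mathbb C$.

**Proposition 3.2.**

1. *If $r=1$, then $\mathcal G_W$ contains all real affine maps and $\mathcal T_W$ contains all sections.*
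2. *If $r=2$, then $\mathcal G_W$ contains all $\mathbb C$-affine maps and $\mathcal T_W$ contains $\alpha\circ\alpha'$ for all $\alpha,\alpha'\in\mathcal A$.*
3. *If $rW\ge\max\{2n,2m\}$ and $G\in\mathcal G_W$, then $\pi\circ G\circ\iota\in\overline{\mathcal{NN}^\varrho_{n,m,W}}$.*

*Proof.* (1) The componentwise real part belongs to $\mathcal C_W$, and real affine maps extend to $\mathbb C$-affine ones. A section is realized by $\operatorname{Re}\circ(\alpha\times\operatorname{Re}^{\times(W-1)})\circ\operatorname{Re}$ with $\alpha(z)=c\varrho(az+b)$.

(2) We have
$$(\alpha\circ\alpha')\times\mathrm{id}=\bigl(\alpha\times(L^{-1})^{\times(W-1)}\bigr)\circ\bigl(\alpha'\times L^{\times(W-1)}\bigr).$$
In particular, the identity lies in $\mathcal C_W$, and hence so does every $\mathbb C$-affine map.

(3) For $r=2$, the maps $\iota$ and $\pi$ are $\mathbb C$-linear. For $r=1$, we have $\iota(z)=\operatorname{Re}(z_1,-\mathrm iz_1,\dots,z_n,-\mathrm iz_n,0,\dots,0)$, and $\pi$ is the restriction of $u\mapsto(u_1+\mathrm iu_2,\dots,u_{2m-1}+\mathrm iu_{2m})$. ∎

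**Lemma 3.3.** *Let $W\ge2$, and let $\mathcal G$ be a closed semigroup on $\mathbb C^W$ containing all $\mathbb C$-affine maps. Suppose that it contains $z\mapsto z+M(z_1)e_W$ for some $\mathbb R$-linear $M:\mathbb C\to\mathbb C$ that is not $\mathbb C$-linear. Then $\mathrm{Aff}^+\subseteq\mathcal G$.*

*Proof.* The $\mathbb R$-linear $M$ for which this map lies in $\mathcal G$ form a complex vector space, as one sees by composing and by conjugating with scalings of $z_W$. This space contains the identity and a map that is not $\mathbb C$-linear, so it contains every $\mathbb R$-linear map.

Permuting coordinates gives all real elementary matrices $I+tE_{pq}$ for which $p$ and $q$ belong to different complex coordinates. The remaining elementary matrices are commutators of $I+tE_{pl}$ and $I+E_{lq}$, with $l$ in another complex coordinate. Elementary matrices, positive scalars, and translations generate $\mathrm{Aff}^+$. ∎

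### 3.2 Building blocks

In this subsection, $N\ge3$ and $\mathcal G\supseteq\mathrm{Aff}^+$ is a closed semigroup on $\mathbb R^N$. For a real function $v$ of $x'=(x_1,\dots,x_r)$, put $S_v(x):=x+v(x')e_N$. We call
$$S(x):=x+x_1^2e_N$$
the *quadratic shear*.

**Lemma 3.4.** *Let $r\in\{1,2\}$ and $N\ge r+2$. Let $U\subseteq\mathbb R^r$ be open and convex, and let $v\in C(U;\mathbb R)$ be non-affine. If $S_v$ is a limit of elements of $\mathcal G$ on $U\times\mathbb R^{N-r}$, then $S\in\mathcal G$.*

*Proof.* For an open ball $B\subset\mathbb R^r$ centered at $0$, let $V_B$ be the set of $u\in C(B;\mathbb R)$ for which $S_u$ is a limit of elements of $\mathcal G$ on $B\times\mathbb R^{N-r}$. This set is closed and contains the affine functions. It is closed under addition, because $S_u\circ S_{u'}=S_{u+u'}$ and $S_{u'}$ preserves the open set $B\times\mathbb R^{N-r}$. Conjugation with $\operatorname{diag}(1,\dots,1,\operatorname{sign}c,c)$ shows that it is closed under multiplication by $c\ne0$. Conjugation in the variable $x'$ gives $v(p+h\,\cdot)\in V_B$ whenever $h>0$ and $p+hB\subseteq U$.

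Since $v$ is not affine, some mollification $\tilde v=v*\varphi$ has a non-zero Hessian form $q$ at a point $p$ with $p-\operatorname{supp}\varphi\subset U$. Riemann sums show that $\tilde v(p+h\,\cdot)\in V_B$ for small $h$. Subtracting the first-order Taylor polynomial, dividing by $h^2$, and letting $h\downarrow0$ gives $q\in V_B$.

As $B$ is arbitrary, $S_{cq}\in\mathcal G$ for all $c\in\mathbb R$. This settles $r=1$. For $r=2$, conjugate with a rotation to achieve $q(1,0)\ne0$. Further conjugations replace $q$ by $q(x_1,\varepsilon x_2)$, which tends to $q(1,0)x_1^2$ as $\varepsilon\downarrow0$. ∎

**Proposition 3.5.** *If $S\in\mathcal G$ and $d<N$, then every smooth embedding $g:[-1,1]^d\to\mathbb R^N$ is a uniform limit of maps $G\circ\iota$ with $G\in\mathcal G$.*

*Proof.* **Step 1: polynomial shears.** Let $V$ be the set of $v\in C(\mathbb R;\mathbb R)$ for which $x\mapsto x+v(x_1)e_N$ lies in $\mathcal G$. For $v\in V$, conjugation shows that $\mathcal G$ contains
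$$x\mapsto x+v(\ell(x)+b)\,e\tag{3.1}$$
for every linear form $\ell\neq0$, every $b\in\mathbb R$, and every $e\in\ker\ell$. Here $N\ge3$ leaves a free basis vector with which to adjust the orientation. Thus $V$ is a translation-invariant vector space.

For $v\in V$, perform the following six updates in order:
$$\begin{aligned}x_2&\leftarrow x_2+v(x_1),& x_3&\leftarrow x_3+x_2^2,& x_2&\leftarrow x_2-2v(x_1),\\ x_3&\leftarrow x_3+x_2^2,& x_2&\leftarrow x_2+v(x_1),& x_3&\leftarrow x_3-2x_2^2.\end{aligned}$$
Their only net effect is to add $2v(x_1)^2$ to $x_3$, so $v^2\in V$. Hence $V$ contains $t^{2^j}$ for all $j\ge1$. Taking finite differences shows that it contains every polynomial.

Call a vector field $p(\ell(x))e$ with a polynomial $p$ and $\ell(e)=0$ a *shear field*. By (3.1), $\mathrm{id}+X\in\mathcal G$ for every shear field $X$.

For an antisymmetric matrix field $H$, put $(\operatorname{div}H)_p:=\sum_q\partial_qH_{pq}$. If $H$ is polynomial, then $\operatorname{div}H$ is a finite sum of shear fields. Indeed, powers of linear forms span the polynomials, and the pair of entries $H_{pq}=-H_{qp}=\ell^j$ contributes $j\ell^{j-1}\bigl(\ell(e_q)e_p-\ell(e_p)e_q\bigr)$.

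**Step 2: a flow ending at $g$.** We may assume $g(0)=0$. The normal bundle of $g$ is trivial. Hence $g=\Gamma\circ\iota$, where $\Gamma$ is a diffeomorphism from an open box $B\supset[-1,1]^d\times\{0\}$ centered at $0$ onto an open subset of $\mathbb R^N$.

The maps $\Gamma_t(y):=\Gamma(ty)/t$, with $\Gamma_0:=D\Gamma(0)$, form a smooth family of such diffeomorphisms for $t\in[0,1]$. Put $g_t:=\Gamma_t\circ\iota$ and $Y_t:=(\partial_t\Gamma_t)\circ\Gamma_t^{-1}$. Then $g_1=g$. Since $d<N$, we have $g_0=A\circ\iota$ for some $A\in\mathrm{Aff}^+$.

Contraction with the volume form identifies vector fields with $(N-1)$-forms. It identifies $\operatorname{div}H$ with $\mathrm d\eta$, where $\eta$ is the $(N-2)$-form with coefficients $\pm H_{pq}$. Pull back the form of $Y_t$ by $\Gamma_t$, and let $Z=Z_t$ be the corresponding field on $B$. For $p<N$, set
$$h_{pN}(y)=-h_{Np}(y):=y_NZ_p(y_1,\dots,y_{N-1},0)-\delta_{p1}\int_0^{y_1}Z_N(u,y_2,\dots,y_{N-1},0)\,\mathrm du,$$
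and let the other entries vanish. Then $\operatorname{div}h=Z$ on $\{y_N=0\}$, which contains the cube.

Multiply the $(N-2)$-form of $h$ by a function in $C_c^\infty(B)$ that equals $1$ near the cube. Push the product forward by $\Gamma_t$ and extend it by zero. This yields a smooth, compactly supported, antisymmetric $H$ on $[0,1]\times\mathbb R^N$. The field $X_t:=\operatorname{div}H_t$ agrees with $Y_t$ on the image of $g_t$, so
$$\partial_tg_t=X_t\circ g_t.$$

**Step 3: discretization.** Let $\Lambda$ be a common Lipschitz constant of the $X_t$. Let $C$ be a compact cube containing all points within distance $1$ of the images of the $g_t$.

Fix $\varepsilon>0$, and approximate $H$ in $C^1([0,1]\times C)$ by an antisymmetric polynomial matrix. By Step 1, we obtain shear fields $X^{1},\dots,X^{J}$ and polynomials $a_1,\dots,a_J$ with $|X_t-\sum_ia_i(t)X^{i}|\le\varepsilon$ on $C$.

For $K\in\mathbb N$, let $\Phi_j\in\mathcal G$ be the composition of the $J$ maps $\mathrm{id}+K^{-1}a_i(j/K)X^{i}$. Let $E_j$ be the uniform distance between $\Phi_{j-1}\circ\dots\circ\Phi_0\circ g_0$ and $g_{j/K}$. Then $E_0=0$. As long as $E_j\le1$, Taylor expansion gives
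$$E_{j+1}\le(1+\Lambda/K)E_j+\varepsilon/K+C_\varepsilon/K^2,$$
with $C_\varepsilon$ independent of $j$ and $K$. For small $\varepsilon$ and large $K$, induction yields $E_j\le\mathrm e^\Lambda(\varepsilon+C_\varepsilon/K)$ for all $j\le K$. This bound can be made arbitrarily small. ∎

## 4 Proof of the main result

The "only if" statements in Theorem 1.1 are known: a holomorphic, antiholomorphic, or $\mathbb R$-affine activation function is not universal at any width [6, Theorem 6.3]. This section proves the "if" statements and Theorem 1.2(1).

### 4.1 The general case

**Theorem 4.1.** *Let $\varrho$ be admissible, with a real derivative of rank $r\ge1$ at some point. Then $\mathcal{NN}^\varrho_{n,m,\lceil w/r\rceil+1}$ is universal.*

*Proof.* Put $W:=\lceil w/r\rceil$ and $N:=rW$. Then $N\ge w>2n$ and $N\ge r+2$. Let $\mathcal H$ be the closed semigroup of those self-maps $G$ of $\mathbb R^N$ for which $(x,u)\mapsto(G(x),0)$ belongs to $\mathcal G_{W+1}$. By Propositions 3.2(3) and 3.5 and the definition of $w$, it suffices to show that $\mathcal H$ contains $\mathrm{Aff}^+$ and $S$.

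Let $\tau\in\mathcal T_{W+1}$. We can copy register $1$ into register $W+1$, apply $\tau$ there, add the result to register $W$, and clear register $W+1$. Thus $\mathcal H$ contains the map that adds $\tau(x')$ to register $W$.

If $r=1$, then $\mathcal H$ contains all affine maps. Since $\varrho$ is not $\mathbb R$-affine, it has a non-affine section $\tau$. Lemma 3.4 applies to $S_\tau\in\mathcal H$.

Now let $r=2$. Let $V$ be the set of $v\in C(\mathbb C;\mathbb C)$ for which $z\mapsto z+v(z_1)e_W$ lies in $\mathcal H$. It is a closed complex vector space that contains $\mathcal T_{W+1}$ and is invariant under translations and dilations of the argument.

The non-affine function $\tau:=L^{-1}\circ\varrho$ belongs to $V$. Moreover, $V$ contains a non-holomorphic function. If $|s|=1$, take $\tau$, using that $\varrho$ is neither holomorphic nor antiholomorphic. If $|s|<1$, take $D_s\circ D_s$. Some mollification of this function is again non-holomorphic and lies in $V$. Its real derivative at a suitable point is not $\mathbb C$-linear, and it lies in $V$ as a limit of difference quotients. Lemma 3.3 gives $\mathrm{Aff}^+\subseteq\mathcal H$.

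Choose $v\in\{\tau,\mathrm i\tau\}$ with non-affine imaginary part. Conjugate $z\mapsto z+v(z_1)e_W$ with $\operatorname{diag}(1,\dots,1,\varepsilon,1)$ and let $\varepsilon\downarrow0$. This shows $S_{\operatorname{Im}v}\in\mathcal H$, and Lemma 3.4 completes the proof. ∎

### 4.2 The continuously differentiable case

We now remove the auxiliary register. Say that $\mathcal T_W$ *has a bend* if there are $\tau_\nu\in\mathcal T_W$, positive numbers $\varepsilon_\nu\to0$, and a compact cube $Q\subset\mathbb R^r$ on which $(\tau_\nu-\mathrm{id})/\varepsilon_\nu$ converges uniformly to a non-affine map.

**Lemma 4.2.** *Suppose that $rW\ge w$, that $\mathrm{Aff}^+\subseteq\mathcal G_W$, and that $\mathcal T_W$ has a bend. Then $\mathcal{NN}^\varrho_{n,m,W}$ is universal.*

*Proof.* Put $N:=rW$. Let $v$ be the non-affine limit, and choose a linear form $\lambda$ such that $\lambda\circ v$ is non-affine. With $A_\nu(x):=x+\varepsilon_\nu^{-1}\lambda(x')e_N$, we have
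$$A_\nu\circ(\tau_\nu\times\mathrm{id})\circ A_\nu^{-1}(x)=(\tau_\nu\times\mathrm{id})(x)+\lambda\Bigl(\frac{\tau_\nu(x')-x'}{\varepsilon_\nu}\Bigr)e_N.$$
These elements of $\mathcal G_W$ converge to $S_{\lambda\circ v}$ uniformly on $Q\times\mathbb R^{N-r}$. Now apply Lemma 3.4 and Propositions 3.5 and 3.2(3). ∎

Without second derivatives, Taylor expansion does not provide a bend, because the normalized remainders need not have a convergent subsequence. We restore compactness by a Campanato-type choice of location and scale.

Let $\tau$ be a map into $\mathbb R^r$ that is Lipschitz and non-affine on a compact cube $Q^0\subset\mathbb R^r$. For a subcube $Q$ with side length $|Q|$, let $A_Q$ be a best uniform affine approximation of $\tau$ on $Q$, and let $\beta(Q)$ be its error. A dyadic subcube of $Q^0$ is *extremal* if it maximizes $\beta(Q)|Q|^{-1/2}$ among all dyadic subcubes, including $Q^0$. An extremal cube exists and has $\beta(Q)>0$, since $\beta(Q^0)>0$ and $\beta(Q)=O(|Q|)$.

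**Lemma 4.3.** *Suppose that $\mathrm{Aff}^+\subseteq\mathcal G_W$. Let $\tau\in\mathcal T_W$ be Lipschitz and non-affine on each of the cubes $Q^0_\nu$, and let $Q_\nu$ be extremal in $Q_\nu^0$. If $\beta(Q_\nu)/|Q_\nu|\to0$ and the linear parts $L_\nu$ of $A_{Q_\nu}$ tend to the identity, then $\mathcal T_W$ has a bend.*

*Proof.* Let $\phi_\nu$ map $[0,1]^r$ onto $Q_\nu$ by a dilation and a translation, and put
$$u_\nu:=\frac{(\tau-A_{Q_\nu})\circ\phi_\nu}{\beta(Q_\nu)}.$$
On $[0,1]^r$, both the uniform norm of $u_\nu$ and its distance from the affine maps equal $1$.

By extremality, $u_\nu$ is within $2^{-j/2}$ of an affine map on each dyadic cube of side $2^{-j}$. For $j=0$ we take the zero map. The affine maps of a cube and of its parent differ by at most $3\cdot2^{-j/2}$ on the smaller cube, so their linear parts differ by $O(2^{j/2})$. Summing over ancestors shows that the linear parts in generation $j$ are $O(2^{j/2})$. Hence the oscillation of $u_\nu$ on each closed cube of that generation is $O(2^{-j/2})$, with an absolute constant.

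The $u_\nu$ are therefore equicontinuous. A subsequence converges uniformly to a map at distance $1$ from the affine maps. For large $\nu$,
$$\phi_\nu^{-1}\circ A_{Q_\nu}^{-1}\circ\tau\circ\phi_\nu=\mathrm{id}+\frac{\beta(Q_\nu)}{|Q_\nu|}L_\nu^{-1}u_\nu$$
belongs to $\mathcal T_W$, which proves the claim. ∎

**Theorem 4.4.** *Let $\varrho\in C(\mathbb C;\mathbb C)$ be $C^1$ on a non-empty connected open set $U$, and suppose that $\varrho|_U$ is neither holomorphic, nor antiholomorphic, nor $\mathbb R$-affine. Let $r$ be the maximal rank of $D\varrho$ on $U$. Then $\mathcal{NN}^\varrho_{n,m,\lceil w/r\rceil}$ is universal.*

*Proof.* Put $W:=\lceil w/r\rceil$. We first show $\mathrm{Aff}^+\subseteq\mathcal G_W$. For $r=1$, this is part of Proposition 3.2.

For $r=2$, we claim that $D\varrho(z_0)$ is invertible and neither $\mathbb C$-linear nor antilinear for some $z_0\in U$. Suppose not, and write $\partial,\bar\partial$ for the Wirtinger derivatives. After replacing $\varrho$ by $\overline\varrho$ if necessary, the open set $\Omega:=\{z\in U:|\partial\varrho(z)|>|\bar\partial\varrho(z)|\}$ is non-empty. On $\Omega$ we have $\bar\partial\varrho=0$, so both derivatives vanish at the boundary points of $\Omega$ in $U$.

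Hence $\mathbf 1_\Omega\,\partial\varrho$ is continuous on $U$ and holomorphic off its zero set. By Radó's theorem [14, Theorem 12.14], such a function is holomorphic. Its zero set $U\setminus\Omega$ is therefore discrete, and $\bar\partial\varrho=0$ on all of $U$. This contradiction proves the claim.

At the point $z_0$ we have $0<|s|<1$. The map $M:=D_s\circ D_s$ is not $\mathbb C$-linear, and $M,M^{-1}\in\mathcal T_W$. Conjugating $z\mapsto z+z_1e_W$ with $M\times\mathrm{id}$ gives $z\mapsto z+M(z_1)e_W$. Lemma 3.3 now yields $\mathrm{Aff}^+\subseteq\mathcal G_W$.

It remains to find a bend. For $r=2$, put $\tau:=L^{-1}\circ\varrho$. For $r=1$, let $\tau$ be a suitable multiple of a section that is non-affine along a segment in $U$. In both cases, $\tau\in\mathcal T_W$ is $C^1$ and non-affine on a connected open set, and $D\tau=\mathrm{id}$ somewhere in that set.

The set $\{D\tau=\mathrm{id}\}$ is a non-empty, proper, relatively closed subset of it, so it contains a non-interior point $p$. Then $\tau$ is affine on no neighborhood of $p$. Let $Q^0_\nu$ be cubes centered at $p$ and shrinking to $p$. The Lipschitz constant of $\tau-\mathrm{id}$ on $Q^0_\nu$ tends to $0$. On an extremal cube $Q_\nu$, the map $\tau$ is thus within $o(|Q_\nu|)$ of a translation, and so is $A_{Q_\nu}$. Lemmas 4.3 and 4.2 apply. ∎

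### 4.3 The Lipschitz case

For Lipschitz functions, we show that a register produces either a bend or a ReLU. In the next two lemmas, $r=1$.

**Lemma 4.5.** *Let $\tau_\nu\in\mathcal T_W$, $0<\varepsilon_\nu\to0$, and $C\ge1$ satisfy*
$$\tau_\nu\le-\varepsilon_\nu\quad\text{and}\quad|\tau_\nu-\mathrm{id}|\le C\varepsilon_\nu\qquad\text{on }[-1,0].$$
*Suppose that $(\tau_\nu-\mathrm{id})/\varepsilon_\nu\to0$ uniformly on $[-1,-\eta]$ for every $\eta\in(0,1)$. Then $\min\{\cdot,0\}\in\mathcal T_W$.*

*Proof.* Fix $\eta\in(0,1/4)$. Choose $\tau=\tau_\nu$ and $\varepsilon=\varepsilon_\nu$ such that $C\varepsilon\le\eta$ and $|\tau-\mathrm{id}|\le\eta\varepsilon$ on $[-1,-\eta]$. Put $K:=\lceil1/(4\varepsilon)\rceil$ and $b_j:=(K-j)\varepsilon$. For $|t_0|\le1/4$, define
$$t_{j+1}:=b_j+\tau(t_j-b_j),\qquad \gamma_j:=b_j-t_j.$$
The map $t_0\mapsto t_K$ is given by an element of $\mathcal T_W$, and $\gamma_0\in[0,1]$.

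If $\gamma_j\in[\eta,1]$, then $0\le\gamma_{j+1}\le\gamma_j$ and $|t_{j+1}-t_j|\le\eta\varepsilon$. If $\gamma_j\in[0,\eta)$, then $0\le\gamma_{j+1}\le2\eta$. So all $\gamma_j$ lie in $[0,1]$, and once one of them is below $\eta$, all later ones are at most $2\eta$.

If $\gamma_j\ge\eta$ for all $j<K$, then $t_K\le0$ and $|t_K-t_0|\le\eta$. Otherwise $t_K\in[-2\eta,0]$, and the first $j$ with $\gamma_j<\eta$ gives $t_0\ge t_j-\eta\ge-2\eta$. In both cases, $|t_K-\min\{t_0,0\}|\le2\eta$. Conjugation with dilations extends this approximation to every compact interval. ∎

**Lemma 4.6.** *If some $\sigma\in\mathcal T_W$ is Lipschitz and non-affine on a compact interval $I$, then $\mathcal T_W$ has a bend or contains $\min\{\cdot,0\}$.*

*Proof.* Multiply $\sigma$ by a constant so that its difference quotients on $I$ lie in $[-1,1]$ and have supremum $1$. Then $\theta:=\mathrm{id}-\sigma$ is non-decreasing on $I$. For $J=[a,b]\subseteq I$, put
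$$\delta(J):=\frac{\theta(b)-\theta(a)}{b-a}\in[0,2],\qquad v_J(t):=\frac{\theta(a+t(b-a))-\theta(a)}{\theta(b)-\theta(a)},$$
where $v_J$ is defined only if $\delta(J)>0$. We have $\inf_J\delta(J)=0$. Each $v_J$ is non-decreasing on $[0,1]$, with $v_J(0)=0$ and $v_J(1)=1$. On that interval, $\mathrm{id}-\delta(J)v_J$ is a rescaled copy of $\sigma$, and so it agrees with an element of $\mathcal T_W$.

A *profile* is a pointwise limit on $[0,1]$ of functions $v_\nu=v_{J_\nu}$ with $0<\delta_\nu:=\delta(J_\nu)\to0$. We distinguish three cases.

**Case 1: some profile $v$ is not affine on $(0,1)$.** For a suitable small $\eta>0$, the average $\bar v(t):=\eta^{-1}\int_t^{t+\eta}v$ is not affine on $Q:=[0,1-\eta]$. Otherwise, letting $\eta\downarrow0$ would show that the monotone function $v$ is affine on $(0,1)$.

Put $K=K_\nu:=\lfloor(\eta/\delta_\nu)^{1/2}\rfloor$. For $t_0\in Q$, define
$$t_j:=t_{j-1}-\delta_\nu v_\nu(t_{j-1}+j\eta/K),\qquad j=1,\dots,K.$$
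Since $0\le t_0-t_{j-1}\le K\delta_\nu\le\eta/K$, the $j$th argument of $v_\nu$ lies in $[t_0+(j-1)\eta/K,\ t_0+j\eta/K]\subseteq[0,1]$. Thus $t_0\mapsto t_K$ is given by an element of $\mathcal T_W$.

The quotient $(t_0-t_K)/(K\delta_\nu)$ is a Riemann sum for the corresponding average $\bar v_\nu(t_0)$. By monotonicity, its error is at most $1/K$. Moreover, $K_\nu\to\infty$, $K_\nu\delta_\nu\to0$, and $\bar v_\nu\to\bar v$ uniformly by dominated convergence. Hence $\mathcal T_W$ has a bend.

**Case 2: some profile $v\ne\mathrm{id}$ agrees on $(0,1)$ with an affine function $\lambda$.** Then $v$ jumps at an endpoint. After replacing $\sigma$ by $-\sigma(-\,\cdot)$ if necessary, we have $\gamma:=1-\lambda(1)>0$.

Consider $u_\nu:=v_\nu-\lambda$ on $[1/2,1]$. We have $|u_\nu|\le1$ and $u_\nu(1)=\gamma$. Since the $v_\nu$ are monotone, $u_\nu\to0$ uniformly on each $[1/2,1-\eta]$, and $u_\nu\ge-o(1)$ uniformly on $[1/2,1]$. With $\kappa_\nu:=\delta_\nu/(1-\delta_\nu\lambda')$, the map
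$$\tau_\nu:=(\mathrm{id}-\delta_\nu\lambda)^{-1}\circ(\mathrm{id}-\delta_\nu v_\nu)=\mathrm{id}-\kappa_\nu u_\nu$$
agrees on $[1/2,1]$ with an element of $\mathcal T_W$.

For large $\nu$, the function $\kappa_\nu u_\nu$ is $3$-Lipschitz. Therefore $\tau_\nu(t)\le1-\gamma\kappa_\nu/2$ for $t\ge1-\gamma\kappa_\nu/6$. For the other $t$, we have $\tau_\nu(t)\le1-\gamma\kappa_\nu/6+o(\kappa_\nu)$. Thus $\tau_\nu\le1-\gamma\kappa_\nu/7$ for large $\nu$. After conjugation with $t\mapsto2t-2$, Lemma 4.5 applies with $\varepsilon_\nu=2\gamma\kappa_\nu/7$ and $C=7/\gamma$.

**Case 3: every profile is the identity.** By Helly's selection theorem, there is $\delta_*\in(0,2]$ such that $|v_J(1/2)-1/2|\le1/10$ whenever $0<\delta(J)\le\delta_*$. So if $\delta(J)\le\delta_*$, both halves $J'$ of $J$ satisfy $\delta(J')\le\frac65\delta(J)$. It follows that every dyadic subinterval $J'$ of generation at most $i$ of any interval $J\subseteq I$ satisfies
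$$\delta(J')\le\frac2{\delta_*}\Bigl(\frac65\Bigr)^i\delta(J).\tag{4.1}$$
Indeed, if $(6/5)^i\delta(J)\le\delta_*$, this follows by induction. Otherwise the right-hand side exceeds $2$.

Choose intervals $J^0_\nu\subseteq I$ on which $\sigma$ is not affine, with $\delta(J^0_\nu)\to0$. To obtain them, start from an interval with small $\delta$. If $\sigma$ is affine on it, extend it to a maximal such interval and then slightly further.

Let $J_\nu$ be extremal in $J^0_\nu$ for $\sigma$, and let $J^{(l)}$ denote its dyadic ancestor of length $2^l|J_\nu|$. Monotonicity of $\theta$ gives $\beta(J_\nu)\le\delta(J_\nu)|J_\nu|$. Second differences of $\sigma$ on an interval $J$ are bounded by $4\beta(J)$. Together with extremality, this yields
$$|\delta(J^{(l-1)})-\delta(J^{(l)})|\le\frac{4\beta(J^{(l)})}{|J^{(l)}|}\le4\cdot2^{-l/2}\delta(J_\nu).$$
Sum over $l>i$, and apply (4.1) to $J^{(i)}$, or to $J^0_\nu$ if $J_\nu$ has fewer than $i$ ancestors. We obtain
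$$\delta(J_\nu)\le\frac2{\delta_*}\Bigl(\frac65\Bigr)^i\Bigl(\delta(J^0_\nu)+10\cdot2^{-i/2}\delta(J_\nu)\Bigr).$$

Since $6/5<\sqrt2$, we can fix $i$ so that the coefficient of $\delta(J_\nu)$ on the right is at most $1/2$. Therefore $\delta(J_\nu)\to0$. Consequently $\beta(J_\nu)/|J_\nu|\to0$, and the slopes of $A_{J_\nu}$ tend to $1$. Lemma 4.3 gives a bend. ∎

The next theorem contains Theorem 1.1(3), since a function that is affine on every segment is $\mathbb R$-affine.

**Theorem 4.7.** *Let $\varrho$ be admissible, with a non-zero real derivative at some point. If $\varrho$ is Lipschitz and non-affine on at least one line segment, then $\mathcal{NN}^\varrho_{n,m,2n+2m}$ is universal.*

*Proof.* For $r=2$, use Theorem 4.1 and $n+m+1\le2n+2m$. So let $r=1$ and $W:=2n+2m\ge w$. Lemma 4.6 applies to a section of $\varrho$. If $\mathcal T_W$ has a bend, Lemma 4.2 finishes the proof.

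Otherwise $\min\{\cdot,0\}\in\mathcal T_W$. Write the state as $(x,y)\in\mathbb R^{2n}\times\mathbb R^{2m}$. For every affine function $\ell$, the semigroup $\mathcal G_W$ contains the updates
$$y_j\leftarrow\ell(x),\qquad y_j\leftarrow\min\{y_j,\ell(x)\},\qquad y_j\leftarrow\max\{y_j,\ell(x)\}.$$
By Hanin and Sellke [7, Proposition 3], every continuous real function on a compact subset of $\mathbb R^{2n}$ is a uniform limit of functions obtained from an affine function by successively taking maxima or minima with affine functions. Apply this to each of the $2m$ real components of the target. Then move $y$ to the first coordinates and use Proposition 3.2(3). ∎

## 5 Necessity of the widths

This section proves the last two assertions of Theorem 1.1 and Theorem 1.2(2). The first argument is that of [8, 10] for real networks.

**Proposition 5.1.** *Suppose that $\mathcal{NN}^\varrho_{n,m,W}$ is universal.*

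1. *If $\varrho(z)=\tanh(\operatorname{Re}z)$, then $W\ge w$.*
2. *If $\varrho$ is a limit of injective smooth immersions $\mathbb C\to\mathbb C$, for example $\varrho(x+\mathrm iy)=\tanh x+\mathrm i\tanh y$, then $2W\ge w$.*

*Proof.* Put $N:=W$ in (1) and $N:=2W$ in (2). Every network is an alternating composition of real affine maps and a self-map of $\mathbb R^N$ that is a limit of injective smooth immersions.

If $N<2n$, every network is constant on a line through $0$, so $|x|^2$ cannot be approximated. If $N<2m$, every network takes values in a real affine hyperplane, so a map attaining $2m+1$ affinely independent values cannot be approximated.

Hence $N\ge\max\{2n,2m\}$. Perturb all affine maps to full rank, and replace the activation layer by an injective immersion. The last affine map is then $\pi$ composed with an affine automorphism of $\mathbb R^N$. Thus every network is, on the cube, a uniform limit of maps $\pi\circ g$ with smooth embeddings $g$ into $\mathbb R^N$. This gives $N\ge w$. ∎

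**Example 5.2.** For $b<0$, let $\operatorname{modReLU}_b(z)=\max\{|z|+b,0\}\,z/|z|$, with value $0$ at $0$. Theorem 4.4 applies on $U=\{|z|>-b\}$ with $r=2$. Mollifying the radial profile and adding $\varepsilon z$ gives injective smooth immersions converging to $\operatorname{modReLU}_b$. The minimal universal width is therefore exactly $\lceil w/2\rceil\le n+m$. The bound in [6, Example 4.3] is $2n+2m+1$.

The next proof combines the odd-map argument of Chu and Weinkove [2] with submersions of thickened projective spaces, which Hwang [9] used for approximation with derivatives.

**Proposition 5.3.** *If $2^{m-1}$ divides $n$, then $w=2n+2m$.*

*Proof.* Put $d:=2n$ and $k:=2m$. Since $2^m$ divides $d$, the Radon–Hurwitz number of $d$ is at least $k$. That is, there are matrices $J_1,\dots,J_k$ such that $J_1x,\dots,J_kx$ are linearly independent for every $x\in\mathbb R^d\setminus\{0\}$. These vector fields descend to $(\mathbb R^d\setminus\{0\})/\{\pm1\}$.

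By Phillips' theorem [13], a connected non-compact manifold with $k$ pointwise independent vector fields admits a submersion to $\mathbb R^k$. So there is an even submersion $f:\mathbb R^d\setminus\{0\}\to\mathbb R^k$. For $m=1$, one may simply take $f(z)=z_1^2+\dots+z_n^2$.

For $|u|=1$, the right inverse $R(u):=Df(u)^\top(Df(u)Df(u)^\top)^{-1}$ is continuous and odd in $u$. Put $x_\pm(u,t):=R(u)t\pm u$ for $t\in\mathbb R^k$. These two points are distinct, and they are exchanged by $(u,t)\mapsto(-u,-t)$. Since $f$ is even,
$$f(x_+)-f(x_-)=2t+o(|t|)$$
uniformly in $u$. Fix $\delta>0$ such that, for $|t|\le\delta$, the remainder is at most $\delta/2$ and $|R(u)t|\le1/2$.

Let $(g,h):[-2,2]^d\to\mathbb R^k\times\mathbb R^{d-1}$ be continuous, with $|g-f|\le\delta/2$ on the shell $\{1/2\le|x|\le3/2\}$. The maps $F:=g(x_+)-g(x_-)$ and $H:=h(x_+)-h(x_-)$ are odd in $(u,t)$, and $\langle F,t\rangle>0$ for $|t|=\delta$.

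On the boundary of $\{|x|\le1\}\times\{|t|\le\delta\}$, which is a $(d+k-1)$-sphere, consider the continuous odd map
$$(au,t)\mapsto\bigl(aF(u,t)+(1-a)t,\ aH(u,t)\bigr)\in\mathbb R^{d+k-1},\qquad a\in[0,1].$$
It has a zero by the Borsuk–Ulam theorem. At this zero $|t|<\delta$, so $a=1$ and $F=H=0$. Thus $(g,h)$ is not injective.

Extending $f$ continuously from the shell and rescaling the cube gives $w>d+k-1$. The reverse inequality $w\le d+k$ is in (1.1). ∎

Finally, we prove Theorem 1.2(2). The bound $2n$ was shown in [6, Theorem 6.4] for functions of $\operatorname{Re}z$, where the first layer is constant along a fixed direction. For functions such as $|z|^2$ or $\mathrm e^{-|z|^2}$, there need not be such a direction, and we use a counting argument instead.

**Theorem 5.4.** *Let $\varrho\in C(\mathbb C;\mathbb C)$ be definable in an o-minimal expansion of the real field, and suppose that it has an invertible real derivative at no point. If $W<2n$, then $\mathcal{NN}^\varrho_{n,m,W}$ is not universal.*

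*Proof.* Put $d:=2n$. By $C^1$ cell decomposition [3, Chapter 7], the definable set $\varrho(\mathbb C)$ has dimension at most $1$. Consider a first layer $\Phi_V:=\varrho^{\times W}\circ V$ and a cube $Q_c:=c+[0,1]^d$. By the triangulation theorem [3, Chapter 8], $\Phi_V(Q_c)$ has covering dimension at most $W<d$.

Some fiber of $\Phi_V$ meets two opposite faces of $Q_c$. Otherwise opposite faces would have disjoint compact images. A sufficiently fine finite closed cover of $\Phi_V(Q_c)$ of multiplicity at most $d$ would then pull back to a cover of $Q_c$ in which no member meets two opposite faces. This contradicts Lebesgue's covering theorem.

For $1\le i\le d$, let $E_i(V)$ be the set of $c\in\mathbb R^d$ for which some fiber of $\Phi_V$ meets both faces of $Q_c$ orthogonal to $e_i$. We have just shown that $E_1(V),\dots,E_d(V)$ cover $\mathbb R^d$. These sets form definable families parametrized by $V$, and definable families have finite VC dimension [3, Chapter 5].

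Fix disjoint cubes $Q_{c_1},\dots,Q_{c_M}$. By Sauer's lemma, as $V$ varies, the number of patterns $(\mathbf 1_{c_l\in E_i(V)})_{i,l}$ is bounded by a polynomial in $M$. For each pattern, at most $(d-1)^M$ of the $d^M$ sequences $(i_1,\dots,i_M)$ satisfy $c_l\notin E_{i_l}(V)$ for all $l$. For large $M$, there is therefore one sequence such that every $V$ admits an $l$ with $c_l\in E_{i_l}(V)$.

Choose a continuous target whose first real component equals $x_{i_l}$ on $Q_{c_l}$ for each $l$. Every network of width $W$ takes the same value at two points of one of these cubes where this component differs by $1$. Its uniform error on $\bigcup_lQ_{c_l}$ is thus at least $1/2$. ∎
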